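# THREE BLOCKS SUFFICE: THE WIDTH OF IN-CONTEXT LEARNING FOR EVERY GAUSSIAN TASK PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A third linear-attention block lowers the width needed for quadratic in-context regression from $\Theta(d^2)$ to $\Theta(d)$. Do further blocks give further savings on richer tasks? We show that they do not, up to constant factors, for any Gaussian task prior. With unrestricted feed-forward maps and long contexts, every $L$-block network of width $w$ and degree $D$ in the labels is matched by a three-block network of width $O(DLw)$. Under a regularity condition, the result extends to Lipschitz networks and to matrix memories with arbitrary update rules. Two approximation problems then describe all fixed depths. One or two blocks approximate the task from a space of dimension $\Theta(w)$. Three or more approximate it from the products of two such spaces. As consequences, degree-$p$ regression requires width $\Theta(d^{\lceil p/2\rceil})$ in bilinear Transformers of any sufficiently large fixed depth, and depth exactly doubles the width exponent for Matérn-type priors. Other priors with the same spectral decay gain nothing from depth.

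## 1 INTRODUCTION

In-context learning (ICL) is often studied by drawing a function from a Gaussian prior and asking a fixed network to predict it from examples. Linear regression (Garg et al., 2022), Gaussian-process regression (Müller et al., 2022), and polynomial regression (Sun et al., 2026) all have this form. A basic question is how much width and depth a given prior requires.

Anonymous (2026) answered this question for quadratic tasks in a bilinear Transformer. Two blocks need width proportional to the task dimension $N$, while three need only $\sqrt N$. The saving comes from applying a context-dependent matrix to the query and using the result in a later block.

This suggests a hierarchy. A deeper network can use one answer from the context to choose its next request, and it can encode the task nonlinearly. One might expect each new block to reduce the width for some new prior. The existing lower bound cannot test this, because it expands two blocks explicitly. Counting memory entries cannot test it either: that gives $\sqrt N$ for every prior, and we will see that the true width is often much larger.

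We prove that the hierarchy stops at the third block. For every Gaussian prior, the width needed at any fixed depth $L\ge3$ is governed by one quantity: how well the task can be approximated by linear combinations of products $u(q)v(q)$, with $u$ and $v$ taken from two small function spaces.

The proof differentiates the prediction with respect to the labels. Although the network is nonlinear and adaptive, each derivative lies in a product space. A single derivative may be a poor predictor. However, the average of the derivatives at $D$ independent random tasks is, in expectation, at least as accurate as a degree-$D$ network itself. A three-block circuit then attains the error of any product space.

**Our contributions.**

- **A characterization at every fixed depth.** We give matching bounds for every Gaussian prior, and deduce that three blocks match any deeper regular network (Theorem 3.1 and Corollary 3.2).
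- **Exact limiting risk for polynomial tasks.** At widths between $d^j$ and $d^{j+1}$, deep bilinear Transformers learn exactly the components of degree at most $2j$ (Theorem 6.1).
- **Width scaling laws.** For eigenvalues $j^{-1-\alpha}$, shallow risk scales as $w^{-\alpha}$. Deep risk scales as $w^{-2\alpha}$ for Matérn-type priors, and every exponent in $[\alpha,2\alpha]$ occurs for some prior (Theorems 6.2 and 6.3).

### 1.1 Related work

**The closest depth–width comparisons.** We use the attention rule and label protection of Sun et al. (2026) and Anonymous (2026). Our three-block circuit generalizes the latter's construction, and our shallow bound extends its spectral-tail bound to general feed-forward maps. Our main new result is the lower bound at all depths. Bordelon et al. (2026) derive scaling laws for linear tasks, and Raj & Reddy (2026) study depth as a means of adaptive inference. Depth hierarchies are known for discrete composition tasks (Chen et al., 2024; Zubić et al., 2026). Gaussian regression behaves differently.

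**Adaptivity and linearization.** Adaptive choice of linear measurements does not improve mean-square recovery under a Gaussian prior (Traub et al., 1988). Here the stored quantities are nonlinear, and each query reads them differently. Differentiation is a classical way to linearize exact computations (Strassen, 1973), and Young (2026) linearizes attention at zero labels to bound depth. Such arguments do not preserve average-case risk. We preserve it by combining differentiation with Maurey's sampling method (Pisier, 1981). Jukna & Schnitger (2011) study a related linearization question for Boolean circuits.

**Product spaces.** Our approximation quantity is a mean-square counterpart of Raz's (2010) elusiveness with respect to quadratic maps. We bound it using derivative ranks, in the spirit of Nisan & Wigderson (1997), and sign-pattern counting (Warren, 1968). Theorem 6.1 parallels the staircase for random features of Ghorbani et al. (2021), but it rises two degrees at each step.

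## 2 PROBLEM SETUP

### 2.1 Gaussian task priors

Let $\mu$ be an atomless input distribution, let $(\phi_j)$ be orthonormal in $L^2(\mu)$, and let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ sum to one. A prompt is generated by

$$f=\sum_j\sqrt{\lambda_j}\,\theta_j\phi_j,\qquad x_1,\dots,x_n,q\sim\mu,\qquad y_i=f(x_i)+\sigma\epsilon_i. \tag{1}$$

All draws are independent, $\theta_j$ and $\epsilon_i$ are standard Gaussian, and $\sigma\ge0$. Write $X=(x_1,\dots,x_n)$. A predictor $F(X,y,q)$ has risk $\mathcal R=\mathbb E(F-f(q))^2$, so the zero predictor has risk one. After normalization, (1) includes the quadratic prior of Anonymous (2026).

### 2.2 Networks and matrix memories

A token has $w$ feature coordinates, initially zero, and a label coordinate, initially $y_i$ for an example and zero for the query. Each block first replaces the features of each token by a function of those features and the token's input. This feed-forward map is measurable, locally Lipschitz in the features, and otherwise unrestricted. Attention then updates every token by

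$$z\leftarrow z+P_\ell S_\ell Q_\ell z,\qquad S_\ell=\frac1n\sum_{i=1}^n z_iz_i^\top. \tag{2}$$

The sum excludes the query. The prediction is the negative of the query's final label coordinate. A network *with positions* may also use the token index in its feed-forward maps.

The *bilinear Transformer* is the special case in which the features $h$ are first set to $(1,x,0,\dots,0)$ and every feed-forward map is $h\mapsto h+(W_0h)\odot(W_1h)$. Its prediction has degree at most $6^L$ in the labels, since each feed-forward map at most doubles the degree and each attention at most triples it.

Our lower bound holds for a larger class. A *memory predictor* forms matrices $S_1(X,y),\dots,S_L(X,y)$ and evaluates

$$o_\ell=S_\ell\,b_\ell(q,o_1,\dots,o_{\ell-1}),\qquad F=G(q,o_1,\dots,o_L). \tag{3}$$

All maps are measurable. The $S_\ell$ are locally Lipschitz in $y$, and $b_\ell,G$ are locally Lipschitz in the vectors $o_k$. The *read size* $r$ is the larger of the total number of rows and the total number of columns of the $S_\ell$.

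An $L$-block network, with or without positions, has read size $L(w+1)$. Because (3) leaves the construction of the matrices unrestricted, it also covers multiple heads, causal masks, gating, and delta-rule updates (Schlag et al., 2021; Yang et al., 2025). It covers multilayer memories (Behrouz et al., 2025) by counting each matrix–vector product as a read.

### 2.3 Regularity and approximation error

Draw a second, independent task $f'$ with labels $y'$ at the same inputs. The *tangent risk* is

$$\mathcal T=\mathbb E\Big(\frac{d}{dt}F(X,y+ty',q)\Big|_{t=0}-f'(q)\Big)^2. \tag{4}$$

It measures how accurately the prediction follows a small change of task. For an integer $D\ge1$, call a predictor *$D$-regular* if $\mathcal T\le D\mathcal R$. Predictors linear in the labels are $1$-regular. Lemma 4.2 shows that every predictor of degree at most $D$ in the labels is $D$-regular, whatever the size of its weights.

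For a finite-dimensional space $E$ of measurable functions, set

$$\operatorname{err}(E)=\mathbb E\inf_{h\in E\cap L^2(\mu)}\|f-h\|^2.$$

Let $U\cdot V$ be the span of all products $uv$ with $u\in U$ and $v\in V$. Define the *spectral tail* and the *product error* by

$$\tau(s)=\inf_{\dim U\le s}\operatorname{err}(U)=\sum_{j>s}\lambda_j,\qquad \pi(s)=\inf_{\dim U,\,\dim V\le s}\operatorname{err}(U\cdot V). \tag{5}$$

Since $\dim(U\cdot V)\le s^2$ and $V$ may consist of the constants,

$$\tau(s^2)\le\pi(s)\le\tau(s). \tag{6}$$

## 3 THE DEPTH HIERARCHY ENDS AT THREE BLOCKS

**Theorem 3.1 (Width complexity of Gaussian ICL).** *For every prior (1), the following hold.*

1. *At every context length, a memory predictor of read size $r$ and finite risk satisfies*
$$\pi(Mr)\le\Big(1-\frac1M\Big)\mathcal R+\frac{\mathcal T}{M}\qquad\text{for every integer }M\ge1. \tag{7}$$
*If it is a polynomial of degree at most $D$ in the labels, then*
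$$\pi(Dr)\le\mathcal R. \tag{8}$$
2. *For networks with one or two blocks and width $w$, both inequalities hold with $\tau$ in place of $\pi$ and $2w+2$ in place of $r$.*
3. *For every $s\ge1$ and $\eta>0$, some three-block network of width $4s+2$ has risk at most $\pi(s)+\eta$ for all sufficiently large $n$. Likewise, some one-block network of width $s$ has risk at most $\tau(s)+\eta$.*
4. *If $\mathbb E[y_i^2\mid x_i]\le\kappa$ and $n\ge s^2$, some four-block network with positions and width $4s+2$ has risk at most $\pi(s)+\eta+\kappa s^2/n$.*

*The networks in parts 3 and 4 are linear in the labels.*

Combining parts 1 and 3 removes the product error from the statement.

**Corollary 3.2 (Collapse to three blocks).** *Let an $L$-block network of width $w$ have risk $\mathcal R$ at some context length, and let $\eta,\delta>0$. If it has degree at most $D$ in the labels, a three-block network of width*

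$$4DL(w+1)+2$$

*has risk at most $\mathcal R+\eta$ on sufficiently long contexts. If it is only $D$-regular, width $4\lceil D/\delta\rceil L(w+1)+2$ gives risk at most $(1+\delta)\mathcal R+\eta$.*

Thus, at fixed depth and regularity, the only transition in the order of the width lies between two and three blocks. By (6), this transition saves at most a square root. The quadratic separation of Anonymous (2026) is therefore as large as any Gaussian prior allows.

*Remark 3.3 (Why regularity is needed).* Some such condition is necessary with exact real arithmetic. Each example could clip and round the numbers $y_i\phi_j(x_i)$, $j\le N$, and pack them as widely spaced digits of one integer. The query could then unpack all $N$ averages from a single coordinate. Smoothing the rounding on an event of small probability makes this scheme Lipschitz. Inequality (7) shows that any scheme that beats the product error by a large factor in width must have large tangent risk.

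## 4 WHY ADDITIONAL BLOCKS CANNOT BEAT PRODUCT SPACES

Condition on $X$. The labels and the task are jointly Gaussian, so we may write

$$y=C\xi,\qquad f=T\xi+f^\perp,\qquad \xi\sim\mathcal N(0,I_m).$$

Here $C$ is injective, $T:\mathbb R^m\to L^2(\mu)$ is linear, and $f^\perp$ is centered and independent of $\xi$. Regard $F$ and $S_\ell$ as functions of $\xi$, and set

$$e_q(\xi)=F(\xi,q)-(T\xi)(q),\qquad B_X=\mathbb E\big[\|f^\perp\|^2\mid X\big].$$

Gradients below are taken in $\xi$ and exist almost everywhere by Rademacher's theorem. Independence gives

$$\mathcal R=\mathbb E B_X+\mathbb E\,e_q(\xi)^2,\qquad \mathcal T=\mathbb E B_X+\mathbb E|\nabla e_q(\xi)|^2. \tag{9}$$

The first lemma describes the derivative at one task.

**Lemma 4.1 (Derivatives lie in a product space).** *For almost every $\xi$, there are spaces $U_\xi,V_\xi$ of dimension at most $r$ such that, for every $h\in\mathbb R^m$, the function $q\mapsto\nabla F(\xi,q)^\top h$ belongs to $U_\xi\cdot V_\xi$. For an $L$-block bilinear Transformer, both spaces may be chosen to consist of polynomials of degree at most $2^L$.*

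*Proof.* By Fubini's theorem, for almost every $\xi$ the matrices $S_\ell$ are differentiable at $\xi$, and so is $F(\cdot,q)$ for almost every $q$. Fix such a pair. Write $b_\ell(q)$ for the vector used in read $\ell$, and mark values at a nearby point $\xi'$ with primes. Then

$$o_\ell'-o_\ell=(S_\ell'-S_\ell)b_\ell+S_\ell'(b_\ell'-b_\ell).$$

Locally, $|b'_\ell-b_\ell|$ is at most a constant times $\sum_{k<\ell}|o'_k-o_k|$. Induction on $\ell$ gives

$$|F(\xi',q)-F(\xi,q)|\le C_{\xi,q}\sum_\ell|(S'_\ell-S_\ell)b_\ell(q)|.$$

Let $\partial S_\ell[h]$ be the derivative of $S_\ell$ in direction $h$. The last inequality shows that the linear functional $h\mapsto\nabla F^\top h$ vanishes on the kernel of $h\mapsto(\partial S_\ell[h]b_\ell(q))_\ell$. Hence there are vectors $a_\ell(q)$ with

$$\nabla F(\xi,q)^\top h=\sum_\ell a_\ell(q)^\top\,\partial S_\ell[h]\,b_\ell(q)\qquad\text{for all }h. \tag{10}$$

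The solution of minimum norm is measurable in $q$. Let $U_\xi$ be spanned by the coordinates of the $a_\ell$, and $V_\xi$ by those of the $b_\ell$. The claim follows because $\partial S_\ell[h]$ does not depend on $q$.

In a bilinear Transformer, the chain rule gives (10) with $a_\ell$ equal to the gradient of the output with respect to an additive perturbation of $o_\ell$. With the $S_\ell$ fixed, attention is linear in the query state and each feed-forward map is quadratic. Both $a_\ell$ and $b_\ell$ therefore have degree at most $2^L$ in $q$. □

The second lemma shows that a few derivatives retain the accuracy of the network.

**Lemma 4.2 (Averaging derivatives).** *Let $e:\mathbb R^m\to\mathbb R$ be locally Lipschitz, with $e$ and $\nabla e$ square integrable under the standard Gaussian law. For independent standard Gaussian $\xi_1,\dots,\xi_M$,*

$$\mathbb E\Big|\frac1M\sum_{k=1}^M\nabla e(\xi_k)\Big|^2\le\Big(1-\frac1M\Big)\mathbb Ee^2+\frac1M\mathbb E|\nabla e|^2. \tag{11}$$

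*If $e$ is a polynomial of degree at most $D$, then $\mathbb E|\nabla e|^2\le D\,\mathbb Ee^2$, and for $M=D$ the left side of (11) is at most $\mathbb Ee^2$.*

*Proof.* By independence, the left side equals

$$\Big(1-\frac1M\Big)|\mathbb E\nabla e|^2+\frac1M\mathbb E|\nabla e|^2. \tag{12}$$

Gaussian integration by parts gives $\mathbb E\nabla e=\mathbb E[\xi e]$. Bessel's inequality bounds its squared norm by $\mathbb Ee^2$, which proves (11).

For a polynomial, let $c_k$ be the squared norm of its degree-$k$ Hermite component. Then $\mathbb Ee^2=\sum_kc_k$, $|\mathbb E\nabla e|^2=c_1$, and $\mathbb E|\nabla e|^2=\sum_kkc_k\le D\,\mathbb Ee^2$. With $M=D$, expression (12) equals $c_1+\sum_{k=2}^D(k/D)c_k\le\mathbb Ee^2$. □

**Proof of Theorem 3.1, part 1.** We may assume $\mathcal T<\infty$. Draw $\xi_1,\dots,\xi_M$ independently of the task, and define a linear map $J$ and two spaces by

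$$(Jh)(q)=\frac1M\sum_k\nabla F(\xi_k,q)^\top h,\qquad U=\sum_kU_{\xi_k},\qquad V=\sum_kV_{\xi_k}.$$

Both spaces have dimension at most $Mr$, and the range of $J$ lies in $U\cdot V$. Conditional on $X,\xi_1,\dots,\xi_M$, these spaces are fixed and $f$ still has its prior distribution. Therefore

$$\operatorname{err}(U\cdot V)\le\mathbb E_{\xi,f^\perp}\|J\xi-f\|^2=B_X+\mathbb E_q\Big|\frac1M\sum_k\nabla e_q(\xi_k)\Big|^2. \tag{13}$$

Apply Lemma 4.2 for each $(X,q)$ and use (9). The expectation of the right side of (13) is at most $(1-1/M)\mathcal R+\mathcal T/M$. In the polynomial case with $M=D$, it is at most $\mathcal R$. Some realization is no larger than the expectation, which proves (7) and (8). □

**Proof of part 2.** An identity block reduces the one-block case to the two-block case. The first feed-forward map cannot see labels, so only the last row and column of the symmetric matrix $S_1$ depend on $\xi$. The kernel of $h\mapsto\partial S_1[h]$ thus has codimension at most $w+1$.

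Let $z(q)$ be the query state entering the second attention. It is a locally Lipschitz function of $S_1$, so its derivative vanishes in every direction $h$ in that kernel. For these directions,

$$\nabla F(\xi,q)^\top h=-e_y^\top P_2\,\partial S_2[h]\,Q_2z(q),$$

where $e_y$ selects the label. This function lies in the span of the $w+1$ coordinates of $z$. Each derivative therefore has rank at most $2w+2$, and $J$ has rank at most $M(2w+2)$. Use the range of $J$ in place of $U\cdot V$ in (13). □

## 5 ATTAINING THE PRODUCT ERROR

### 5.1 A circuit for products of kernels

Given maps $u,v,\tilde u,\tilde v$ from inputs to $\mathbb R^s$, three blocks compute

$$F=\frac1n\sum_iy_i\,\langle\tilde u(x_i),u(q)\rangle\,\langle\tilde v(x_i),v(q)\rangle. \tag{14}$$

Use two scalar coordinates $c,b$ and four registers of length $s$, named value, key, probe, and read.

1. Set $c=1$. Attention with $P=e_be_c^\top$ and $Q=e_ce_y^\top$ copies each token's label into $b$.
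2. Set value $=b\,\tilde u(x)$, key $=\tilde v(x)$, and probe $=v(x)$. Let $Q$ map probe to key and let $P$ map value to read. The query's read register becomes $n^{-1}\sum_iy_i\tilde u(x_i)\tilde v(x_i)^\top v(q)$.
3. Set $b=\langle u(x),\text{read}\rangle$. Attention with $P=-e_ye_c^\top$ and $Q=e_ce_b^\top$ produces (14).

### 5.2 Projection onto an arbitrary product space

The projection kernel of $U\cdot V$ need not factor as in (14). We overcome this by letting different examples write different columns of the memory.

Choose $U,V$ with error close to $\pi(s)$, spanned by the coordinates of $u,v$. We may assume that $u,v$ are bounded. Indeed, multiply both by the indicator of $\{|u|+|v|\le t\}$. Every square-integrable element of $U\cdot V$ is the $L^2$ limit of its truncations, so the increase in error vanishes as $t\to\infty$.

Let $\Gamma$ be the pseudoinverse of the Gram matrix of the products $u_av_b$, viewed as a linear map on $s\times s$ matrices. Put $\psi(x)=\Gamma[u(x)v(x)^\top]$. The projection onto $U\cdot V$ is

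$$\Pi g=\sum_{a,b}\langle g,\psi_{ab}\rangle u_av_b.$$

We also use a standard variance bound. If $K_E$ is the projection kernel of a space $E\subset L^2(\mu)$, the estimator $n^{-1}\sum_iy_iK_E(x_i,q)$ is conditionally unbiased for the projection of $f$. Since $\mathbb E_qK_E(x,q)^2=K_E(x,x)$, its risk satisfies

$$\mathcal R\le\operatorname{err}(E)+\frac1n\mathbb E\big[y_1^2K_E(x_1,x_1)\big]. \tag{15}$$

**Proof of part 3.** Lyapunov's (1940) theorem states that a finite-dimensional atomless vector measure has convex range. Fix $N$. Applying the theorem repeatedly gives a partition $A_1,\dots,A_s$ of the input space such that

$$s\int_{A_b}\phi_j\psi_{ab}\,d\mu=\int\phi_j\psi_{ab}\,d\mu\qquad(j\le N;\ a,b\le s).$$

In (14), take $\tilde v_b=\mathbf 1_{A_b}$ and $\tilde u_a=s\sum_b\mathbf 1_{A_b}\psi_{ab}$. Given $f$, the mean prediction is $\Pi'f$, where

$$\Pi'g=s\sum_{a,b}\langle g,\mathbf 1_{A_b}\psi_{ab}\rangle u_av_b.$$

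The operators $\Pi'$ and $\Pi$ take values in $U\cdot V$ and agree on $\phi_1,\dots,\phi_N$. Their norms are bounded independently of $N$ and the partition. All features are bounded, so the variance is $O(1/n)$. Hence

$$\mathcal R\le\operatorname{err}(U\cdot V)+C\tau(N)+C/n,$$

where $C$ is independent of $N$ and $n$. Take both large.

For one block, choose bounded orthonormal features whose span has error close to $\tau(s)$. Attention with $P=-e_ye_y^\top$ and $Q=\operatorname{diag}(I_s,0)$ computes their projection estimator, and (15) applies. □

**Proof of part 4.** Assign the first $s^2$ examples distinct pairs $(a,b)\in\{1,\dots,s\}^2$. Run the first two blocks of Section 5.1 with $\tilde u=u$ and $\tilde v=v$, but give example $(a,b)$ the probe $e_a$. It reads $\widehat Se_a$, where

$$\widehat S=\frac1n\sum_iy_iu(x_i)v(x_i)^\top.$$

In the third block, this example sets its value to $n\,\Gamma[\widehat Se_ae_a^\top]e_b$ and its key to $e_b$. All other values are zero. Every token clears its read register and sets its probe to $v(x)$. The value–key matrix is now

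$$\sum_{a,b}\Gamma[\widehat Se_ae_a^\top]e_be_b^\top=\Gamma[\widehat S].$$

The same attention matrices give the query $\Gamma[\widehat S]v(q)$. The last block of Section 5.1 then outputs $u(q)^\top\Gamma[\widehat S]v(q)$, which is the projection estimator of $E=U\cdot V$. Apply (15) with $\mathbb EK_E(x,x)=\dim E\le s^2$. □

For a differentiable deep network, this simulation has a concrete form. The features $v$ are forward activations of $M$ copies of that network with frozen memories, and the features $u$ are their backpropagated gradients. The only other substantial ingredient is the fixed linear map $\Gamma$.

## 6 WHICH PRIORS BENEFIT FROM DEPTH

Theorem 3.1 reduces questions about deep networks to estimates of $\pi$. We first return to the bilinear Transformer, with its original feed-forward maps.

Let $\mu=\mathcal N(0,I_d)$. Fix $\sigma$ and nonnegative numbers $\rho_0,\dots,\rho_p$ that sum to one. Give the degree-$k$ Hermite component of $f$ an isotropic Gaussian law with total variance $\rho_k$, independently over $k$.

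**Theorem 6.1 (Two degrees per power of the dimension).** *For each integer $j\ge1$ there are constants $L_j,C_j$ with the following property. Suppose that $L\ge L_j$ is fixed, $C_jd^j\le w=o(d^{j+1})$, and $n/d^{2j}\to\infty$. Then the optimal risk of $L$-block bilinear Transformers of width $w$ converges, as $d\to\infty$, to*

$$\sum_{k>2j}\rho_k.$$

*The lower bound holds at every context length. The conclusion also holds for $L_j\le L=o(\log d)$, provided $w\le d^{j+1-\delta}$ for a fixed $\delta>0$.*

In particular, pure degree-$p$ tasks require width $\Theta(d^{\lceil p/2\rceil})$ for any fixed risk in $(0,1)$, at every sufficiently large fixed depth. Cubic tasks need width $\Theta(d^2)$, although an attention matrix of width $d^{3/2}$ has enough entries to store them. Appendix A gives the proof.

Next consider Matérn-type priors. Let $\mu$ be uniform on the torus $\mathbb T^d$, with $d$ fixed. Let $f$ be stationary, with variance of order $(1+|k|)^{-d(1+\alpha)}$ at frequency $k$, where $\alpha>0$. Then $\lambda_j\asymp j^{-1-\alpha}$.

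**Theorem 6.2 (Depth doubles the width exponent).** *Fix $\sigma>0$, $L$, and $D$. Uniformly in $n$ and $w$, the optimal risk of $D$-regular $L$-block networks of width $w$ is of order*

$$n^{-\alpha/(1+\alpha)}+\begin{cases}w^{-\alpha},&L\le2,\\ w^{-2\alpha},&L\ge3.\end{cases}$$

The proof is in Appendix B. Shallow risk depends only on the eigenvalues. The next theorem shows that deep risk also depends on how the eigenfunctions multiply.

**Theorem 6.3 (The spectrum does not determine the benefit).**

1. *Let $\lambda_j\propto j^{-1-\alpha}$. For every $\beta\in[1/2,1]$ there are explicit eigenfunctions on $[0,1]$ for which $\pi(s)\asymp s^{-\alpha/\beta}$.*
2. *Fix $p\ge1$, let $\mu=\mathcal N(0,I_d)$, and put $m=\binom dp$. Place an isotropic prior on a uniformly random $N$-dimensional subspace of the multilinear forms of degree $p$. There is a universal $c>0$ such that, for all large $d$,*
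$$\mathbb E\,\pi(s)\ge c\qquad\text{whenever }1\le s\le c\min\{N,\sqrt m\}.$$

Appendix C proves both parts. For example, take $p=4$ and $N=d^2$. This gives a prior with the same inputs and the same order of dimension as quadratic regression. Yet it requires width $\Omega(d^2)$ for small constant risk at every fixed depth and regularity, even with unrestricted feed-forward maps.

## 7 CONCLUSION

For Gaussian tasks and regular linear-attention networks, width complexity has two regimes. One or two blocks are governed by linear approximation, and every larger fixed depth is governed by approximation from products. Adaptive reads and nonlinear memory updates change the required width only through the total read size and the regularity factor.

The collapse concerns rounds of attention. The simulating network may use larger feed-forward maps and a longer context than the original. The lower bounds do not cover softmax attention or non-Gaussian task priors. We also leave open whether the odd-degree bound in Theorem 6.1 holds for arbitrary nonpolynomial features. By Theorem 3.1, this is now a question about $\pi$ alone.

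## A POLYNOMIAL TASKS

Let $H_\gamma$ denote the orthonormal Hermite polynomials, indexed by multi-indices $\gamma$.

**Lemma A.1 (Hermite mass of a product space).** *Let $U,V$ be spaces of dimension at most $s$ consisting of polynomials of degree at most $\Delta$. Let $\Pi$ project onto $U\cdot V$. Then*

$$t_k:=\sum_{|\gamma|=k}\|\Pi H_\gamma\|^2\le\binom{2\Delta}{k}(k+1)\,s\,d^{\lfloor k/2\rfloor}.$$

*Proof.* Define a square matrix, indexed by multi-indices of degree $k$, by

$$A(x)_{\nu\gamma}=\frac{\partial^\nu(\Pi H_\gamma)(x)}{\sqrt{\nu!}}.$$

Gaussian integration by parts gives $\mathbb EA(x)_{\nu\gamma}=\langle\Pi H_\gamma,H_\nu\rangle$, so $\mathbb E\operatorname{tr}A=t_k$.

For $\nu\le\gamma$ we have $\partial^\nu H_\gamma=\sqrt{\gamma!/(\gamma-\nu)!}\,H_{\gamma-\nu}$, and the derivative is zero otherwise. Vandermonde's identity gives $\sum_{|\nu|=k}\binom\gamma\nu=\binom{|\gamma|}k$. Expanding a polynomial $h$ of degree at most $2\Delta$ in the Hermite basis therefore yields

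$$\sum_{|\nu|=k}\frac{\|\partial^\nu h\|^2}{\nu!}\le\binom{2\Delta}k\|h\|^2.$$

Hence $\mathbb E\|A\|_F^2\le\binom{2\Delta}kt_k$.

Now fix $x$, and write $u_{[i]}$ for the degree-$i$ part of the Taylor expansion of $u$ at $x$. Then

$$(uv)_{[k]}=\sum_{i=0}^ku_{[i]}v_{[k-i]}.$$

In each summand, one factor is a form of degree at most $\lfloor k/2\rfloor$, so it lies in a space of dimension at most $d^{\lfloor k/2\rfloor}$. The other factor ranges over a space of dimension at most $s$. The columns of $A(x)$ are rescaled degree-$k$ Taylor coefficients of elements of $U\cdot V$. Thus

$$\operatorname{rank}A(x)\le r_k:=(k+1)s\,d^{\lfloor k/2\rfloor}.$$

Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$, we obtain $t_k^2\le r_k\binom{2\Delta}kt_k$. □

**Lower bound in Theorem 6.1.** By Lemma 4.1, the proof of (8) supplies polynomial spaces with

$$s=6^LL(w+1),\qquad\Delta=2^L,\qquad\operatorname{err}(U\cdot V)\le\mathcal R.$$

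There are $N_k\ge d^k/k!$ Hermite polynomials of degree $k$. Lemma A.1 gives

$$\mathcal R\ge\sum_k\rho_k\Big(1-\frac{t_k}{N_k}\Big)\ge\sum_k\rho_k\left[1-\frac{(k+1)\,2^{(L+1)k}\,6^LL(w+1)}{d^{\lceil k/2\rceil}}\right]_+. \tag{16}$$

For $k>2j$ we have $\lceil k/2\rceil\ge j+1$. The fraction then tends to zero under either set of hypotheses.

**Upper bound.** The projection kernel onto polynomials of degree at most $2j$ is invariant under simultaneous orthogonal transformations of its arguments. It is therefore a linear combination of $O_j(1)$ terms

$$(x^\top q)^a\|x\|^{2b}\|q\|^{2e},\qquad a\le2j,\quad b,e\le j.$$

Copy the labels into a feature coordinate as in Section 5.1. A bilinear block with zero attention can write products of linear forms into unused coordinates. Thus $O_j(1)$ blocks and $O_j(d^j)$ coordinates suffice to compute the tensors $x^{\otimes i}$ for $i\le j$, the powers of $\|x\|^2$, and the values $y\|x\|^{2b}x^{\otimes\lfloor a/2\rfloor}$.

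For each term, use one attention layer with these values and with keys and probes $x^{\otimes\lceil a/2\rceil}$. It writes

$$\frac1n\sum_iy_i\|x_i\|^{2b}(x_i^\top q)^{\lceil a/2\rceil}\,x_i^{\otimes\lfloor a/2\rfloor}$$

into unused query coordinates. Further bilinear blocks contract this tensor with $q^{\otimes\lfloor a/2\rfloor}$, multiply by $\|q\|^{2e}$, and form the required linear combination. A last attention layer writes its negative to the label. Identity blocks and zero coordinates pad the network to depth $L$ and width $w$.

Hermite polynomials of bounded degree have fourth moments bounded uniformly in $d$. By Cauchy–Schwarz and (15), the risk is at most $\sum_{k>2j}\rho_k+O(d^{2j}/n)$. □

## B STATIONARY TASKS

We prove Theorem 6.2. Here $\tau(s)\asymp s^{-\alpha}$. Apply Theorem 3.1 with $M=D$, so that the right side of (7) is at most $2\mathcal R$. Together with (6), this gives both lower bounds in $w$.

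The lower bound in $n$ is that of Opper & Vivarelli (1999). Reveal all task coefficients except $\langle f,\phi_j\rangle$. Its posterior variance is then $(\lambda_j^{-1}+\sigma^{-2}\sum_i\phi_j(x_i)^2)^{-1}$. Jensen's inequality and summation over $j$ give

$$\mathcal R\ge\sum_j(\lambda_j^{-1}+n/\sigma^2)^{-1}\asymp n^{-\alpha/(1+\alpha)}.$$

For the upper bounds, let $m$ be odd and put

$$K_m(z)=\sum_{\|k\|_\infty\le(m-1)/2}e^{2\pi\mathrm i\,k^\top z}.$$

Uniqueness of balanced base-$m$ digits gives $K_{m^2}(z)=K_m(z)K_m(mz)$. At $z=x-q$, each factor is an inner product of real feature vectors of dimension $s=m^d$. The circuit (14) therefore computes the projection estimator with kernel $K_{m^2}$. By (15), its risk is $O(s^{-2\alpha}+s^2/n)$. Choose $s\asymp\min\{w,n^{1/(2+2\alpha)}\}$ with $4s+2\le w$, using the zero predictor if $w<6$.

One block with kernel $K_m$ has risk $O(s^{-\alpha}+s/n)$. Choose $s\asymp\min\{w,n^{1/(1+\alpha)}\}$ with $s\le w$. □

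## C PRIORS WITH LITTLE PRODUCT STRUCTURE

We use the following form of Warren's bound (Goldberg & Jerrum, 1995). A list of $m$ real polynomials of degree at most $\Delta$ in $k\le m$ variables has at most $(8e\Delta m/k)^k$ sign patterns in $\{-1,0,1\}^m$.

**Lemma C.1.** *There are universal $c_0,c_1>0$ with the following property. Let $g\in\mathbb R^m$ have independent uniform signs or independent standard Gaussians as coordinates. If $\mathcal Z$ is the image of a polynomial map $\mathbb R^k\to\mathbb R^m$ of degree at most three, and $1\le k\le c_0m$, then $\mathbb E\operatorname{dist}(g,\mathcal Z)^2\ge c_1m$.*

*Proof.* For small $c_0$, the set $\mathcal Z$ has at most $e^{m/16}$ sign patterns, and $m\ge12$. By Hoeffding's inequality, a fixed pattern differs from that of $g$ in fewer than $m/4$ places with probability at most $e^{-m/8}$. So, with probability at least $1/2$, every $z\in\mathcal Z$ has $|g_i-z_i|\ge|g_i|$ in at least $m/4$ places. The expected number of coordinates with $|g_i|<1/16$ is at most $m/16$. The expected squared distance is thus at least $16^{-2}(m/8-m/16)$. □

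**Proof of Theorem 6.3, part 1.** The binary digits of a uniform $x\in[0,1]$ provide infinitely many independent signs. For each $\ell\ge0$, put $m_\ell=2^{\lceil\beta\ell\rceil}$ and reserve $2m_\ell$ new signs $\chi_a,\chi'_a$, indexed modulo $m_\ell$. Assign to the eigenvalues with $2^\ell\le j<2^{\ell+1}$ the eigenfunctions

$$\chi_a\chi'_{a+t},\qquad0\le a<m_\ell,\quad0\le t<2^\ell/m_\ell.$$

They are distinct, and hence orthonormal, because $2^\ell/m_\ell\le m_\ell$.

Let $U$ and $V$ be spanned by the unprimed and primed signs through level $\ell$. Their dimensions are $O(2^{\beta\ell})$, and $\operatorname{err}(U\cdot V)=O(2^{-\alpha\ell})$. This proves the upper bound.

For the lower bound, take any $U,V$ of dimension at most $s$, and let $\ell$ be least with $c_0m_\ell\ge2s$. For each fixed $t$, the $m_\ell$ eigenfunctions above are independent uniform signs. Their approximations from $U\cdot V$ are quadratic polynomials in $(u(x),v(x))\in\mathbb R^{2s}$. By Lemma C.1, their squared errors sum to at least $c_1m_\ell$. Summing over $t$ gives

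$$\operatorname{err}(U\cdot V)\ge c_12^\ell\lambda_{2^{\ell+1}}\gtrsim2^{-\alpha\ell}\gtrsim s^{-\alpha/\beta}.\qquad\square$$

**Proof of part 2.** Let $W\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Use its columns as the coefficients of multilinear forms $g_1,\dots,g_N$. Their span is uniformly distributed and independent of the singular values of $W$. Define

$$\mathcal E=\inf_{\dim U,\,\dim V\le s}\ \frac1N\sum_j\operatorname{dist}(g_j,U\cdot V)^2.$$

Then $\mathcal E\le\|W\|_{\rm op}^2\,\pi(s)$. The standard bounds $\mathbb E\|W\|_{\rm op}\le2$ and $\operatorname{Var}\|W\|_{\rm op}\le1/m$ give $\mathbb E\mathcal E\le5\,\mathbb E\pi(s)$. It suffices to bound $\mathbb E\mathcal E$ from below.

Draw $M=\lfloor c_1m/8\rfloor$ independent inputs and form the $M\times N$ matrix $\Phi=(g_j(x_i))$. Given the inputs, its columns are independent centered Gaussians with covariance

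$$K_{ii'}=\frac1m\sum_{|I|=p}\ \prod_{a\in I}x_{ia}x_{i'a}.$$

For $i\ne i'$, orthonormality gives $\mathbb EK_{ii'}^2=1/m$. Also $\mathbb E(K_{ii}-1)^2=O_p(1/d)$, since only intersecting index sets contribute to the variance. Couple $\Phi=K^{1/2}Z$ with a standard Gaussian matrix $Z$. Because $|\sqrt t-1|\le|t-1|$ for $t\ge0$,

$$\mathbb E\|\Phi-Z\|_F^2\le N\,\mathbb E\|K-I\|_F^2\le MN\big(c_1/8+O_p(1/d)\big).$$

Let $\mathcal Z$ be the set of matrices $(u_i^\top B_jv_i)_{ij}$, with $u_i,v_i\in\mathbb R^s$ and $B_j\in\mathbb R^{s\times s}$. It is the image of a cubic map in $2sM+s^2N$ variables. If $c$ is small enough, this number is at most $c_0MN$. For large $d$, Lemma C.1 gives

$$\mathbb E\operatorname{dist}(\Phi,\mathcal Z)^2\ge\tfrac12\mathbb E\operatorname{dist}(Z,\mathcal Z)^2-\mathbb E\|\Phi-Z\|_F^2\ge c_1MN/4.$$

Finally, fix $W$ and any approximations $h_j\in U\cdot V$. Their evaluation matrix lies in $\mathcal Z$ for every choice of inputs. Hence

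$$M\sum_j\|g_j-h_j\|^2\ge\mathbb E\big[\operatorname{dist}(\Phi,\mathcal Z)^2\mid W\big].$$

Taking the infimum and averaging over $W$ gives $\mathbb E\mathcal E\ge c_1/4$. □
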